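\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Consensus with Per-Round Privacy\\ against Neighbor Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main result of Zhang, Ohlson Timoudas and Dahleh on consensus by secret sharing. On a connected undirected graph, with a positive step size below the reciprocal of the maximum degree, their algorithm reaches average consensus almost surely. Moreover, the messages that agent $i$ exchanges in one round with fewer than $p_i$ neighbors, where $p_i$ is its security degree, do not determine its state. Convergence follows from one scalar inequality, and security from one sum over cyclic shifts of the unobserved channels. No matrices are used. The restriction to one round agrees with the same authors' later formal definition, and an example shows that it cannot be removed.
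\end{abstract}

\section{Introduction}

In average consensus, the agents of a network compute the mean of their initial states by talking to their neighbors. The classical iteration reveals each state to every neighbor. To avoid this, Zhang, Ohlson Timoudas and Dahleh \cite{ZOD20} split each state into Shamir shares \cite{Sha79}, one for each \emph{channel}, and let every edge carry one random channel in each round. Their main result \cite[Proposition~1]{ZOD20} says that the states converge to the average, and that fewer than $p_i$ colluding neighbors or tapped edges cannot disclose the state of agent~$i$.

The convergence argument in \cite{ZOD20} is spectral. It selects the rounds in which the edges of a channel form a connected graph, estimates the Laplacian eigenvalues by a Rayleigh quotient and Gershgorin's theorem, and then computes the limiting polynomial. Other analyses of random averaging also rest on a spectral gap \cite{BGPS06,KM07}. Another approach is to invoke a general theorem on infinite matrix products, as in \cite{XBL06,TN10}, which moves the work into that theorem.

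The security claim is stated in \cite{ZOD20} without a detailed argument. A later paper \cite{ZOD21} makes the definition precise and verifies it for a different algorithm, which projects the shares of each agent onto polynomials of that agent's own degree in every round. Shamir's interpolation argument then applies directly, but the limit need not be the average when the degrees differ. The original algorithm has no such projection, and the direct argument can fail for it (Example~\ref{ex:shift}).

In this work, we prove both claims for the original algorithm, with security understood round by round as in \cite{ZOD21}. The proof covers all connected graphs, all security degrees and the whole range of positive step sizes in \cite{ZOD20}. For convergence, we show that the squared difference across an edge is summable over time. This needs no eigenvalue, contraction factor, connected round, compactness argument or martingale theorem. For security, we relabel the unobserved channels cyclically and sum over the relabelings.

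Most of the ingredients are known. The decrease of the sum of squares under averaging is standard, see \cite[Lemma~1]{NOOT07}, and sums over time of squared differences appear in \cite{Cha10,TN10}. Adding a polynomial that vanishes at the observed keys is Shamir's argument \cite{Sha79}, also used in \cite[Lemma~5]{ZOD21}. We have not seen the cyclic relabeling used for this purpose before.

Throughout, $[N]=\{1,\dots,N\}$, the size of a set $A$ is $|A|$, and $\mathbbm 1(\cdot)$ is the indicator of an event.

\section{Preliminaries}

This section fixes the notation for the network and recalls the one fact about secret sharing that we need.

\subsection{Network graph}

The network is an undirected graph $\mathcal G$ on $[N]$, with $N\ge2$. We write $\mathcal N_i$ for the set of neighbors of agent $i$, and $\Delta=\max_i|\mathcal N_i|$. The agents communicate in rounds $t=0,1,2,\dots$, and $x_i(t)\in\mathbb R$ is the state of agent $i$ at the start of round $t$.

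\subsection{Secret sharing}

Let $S$ be a finite set of positive integers, called keys or channels. Shamir's scheme stores a secret as the constant term of a polynomial $h$ with $\deg h<|S|$. The shares are the values $h(k)$, $k\in S$, and Lagrange interpolation recovers the secret:
\begin{equation}\label{eq:lagrange}
h(0)=\sum_{k\in S}\lambda_k h(k),
\qquad\text{where}\quad
\lambda_k=\prod_{\ell\in S\setminus\{k\}}\frac{\ell}{\ell-k}.
\end{equation}

\section{Problem formulation}

Let $p=(p_1,\dots,p_N)$ be a vector of positive integers, and let $\bar p=\max_i p_i$. Definition~1 of \cite{ZOD20} asks that $x_i(t)$ be ``safe'' from fewer than $p_i$ neighbors, but does not specify what these neighbors observe. A proof has to fix this.

A \emph{run} of an algorithm consists of the initial states and the outcomes of all random choices. For $C\subseteq\mathcal N_i$, the \emph{view of $C$ in round $t$} consists of the parameters $\mathcal G,p,S$ and the step size, the initial states and private coefficients of the agents in $C$, and everything sent in round $t$, in either direction, on the edges $\{i,j\}$ with $j\in C$.

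\begin{definition}[$p$-degree security, per round]\label{def:sec}
An algorithm has \emph{$p$-degree security} if, for all initial states, the following holds almost surely. For every $i$, every $t$ and every $C\subseteq\mathcal N_i$ with $|C|<p_i$, there are runs with the same view of $C$ in round $t$ as the actual run, whose values of $x_i(t)$ fill an interval of positive length.
\end{definition}

\begin{remark}
An eavesdropper on those edges sees only a part of the view, even if the keys are public. Hence Definition~\ref{def:sec} covers both collusion and eavesdropping. The restriction to round $t$ follows \cite[Definition~2]{ZOD21}, the notion that Section~III-B of that paper attributes to the earlier work. There the threshold is indexed differently, by one, and the adversary receives only the messages sent by $i$. Example~\ref{ex:memory} shows that the security claim of \cite{ZOD20} becomes false if earlier rounds are added to the view, or if the view is required to be statistically independent of the state.
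\end{remark}

\begin{problem}\label{prob}
Find an algorithm such that
\begin{enumerate}
\item[(a)] for all initial states, almost surely $x_i(t)\to\frac1N\sum_{j}x_j(0)$ for every $i\in[N]$, and
\item[(b)] the algorithm has $p$-degree security in the sense of Definition~\ref{def:sec}.
\end{enumerate}
\end{problem}

\section{Consensus and privacy by secret sharing}

We first restate the algorithm of \cite{ZOD20} and prove that it solves Problem~\ref{prob}. We then draw a probabilistic consequence from the proof.

\subsection{The algorithm and the main result}

\begin{algo}[\cite{ZOD20}]\label{alg}
The agents share a set $S$ of $\bar p$ keys and a step size $\alpha$. Agent $i$ forms the polynomial
\[
f_i(\theta)=x_i(0)+\sum_{n=1}^{p_i-1}a^{(i)}_n\theta^n
\]
with random coefficients $a_n^{(i)}\in[-1,1]$, and sets its buffers to $r_i^k(0)=f_i(k)$, $k\in S$. Round $t$ has three steps.
\begin{enumerate}
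\item \emph{Handshake.} On each edge $\{i,j\}$, both endpoints draw a bid in $[-1,1]$ and a proposal in $S$. The proposal with the larger bid becomes the channel $c_{ij}(t)=c_{ji}(t)$.
\item \emph{Channel-wise consensus.} The endpoints of each edge exchange their buffers for its channel. All agents then set
\begin{equation}\label{eq:update}
r_i^k(t+1)=r_i^k(t)+\alpha\sum_{j\in\mathcal N_i}\mathbbm 1\big(c_{ij}(t)=k\big)\big(r_j^k(t)-r_i^k(t)\big),\qquad k\in S.
\end{equation}
\item \emph{Reconstruction.} Agent $i$ sets $x_i(t+1)=\sum_{k\in S}\lambda_k r_i^k(t+1)$.
\end{enumerate}
All random choices are uniform and independent.
\end{algo}

Ties between bids have probability zero, so the channels are independent and uniform on $S$. By \eqref{eq:lagrange}, the formula $x_i(t)=\sum_k\lambda_kr_i^k(t)$ also holds for $t=0$.

\begin{proposition}\label{prop:main}
Let $\mathcal G$ be connected and $0<\alpha<1/\Delta$. Then Algorithm~\ref{alg} solves Problem~\ref{prob}: it reaches average consensus almost surely, and it has per-round $p$-degree security.
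\end{proposition}

\begin{proof}
(a) Fix the polynomials $f_1,\dots,f_N$ and a channel $k$, and drop the superscript $k$. Let $y_{ij}(t)$ be the summand in \eqref{eq:update}. Then $y_{ji}=-y_{ij}$ and $(r_i-r_j)y_{ij}=-y_{ij}^2$. Squaring \eqref{eq:update} and using the Cauchy--Schwarz inequality gives
\[
r_i(t+1)^2\le r_i(t)^2+\sum_{j\in\mathcal N_i}\big(2\alpha\, r_i(t)y_{ij}(t)+\alpha^2\Delta\, y_{ij}(t)^2\big).
\]
We sum over $i$ and pair the two terms of each edge:
\[
\sum_i r_i(t+1)^2\le\sum_i r_i(t)^2-2\alpha(1-\alpha\Delta)\sum_{\text{edges }\{i,j\}}y_{ij}(t)^2 .
\]
This inequality telescopes in $t$. Also, $c_{ij}(t)=k$ with probability $1/\bar p$, independently of the buffers at time $t$. Hence, for every edge,
\[
\mathbb E\sum_{t\ge0}\big(r_i(t)-r_j(t)\big)^2
=\bar p\;\mathbb E\sum_{t\ge0}y_{ij}(t)^2
\le\frac{\bar p\sum_{v\in[N]} r_v(0)^2}{2\alpha(1-\alpha\Delta)}<\infty .
\]
The series on the left is therefore almost surely finite, and its terms tend to zero.

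This holds for each channel, so almost surely $x_i(t)-x_j(t)\to0$ on every edge, and by connectivity for every pair $i,j$. Since $y_{ji}=-y_{ij}$, each sum $\sum_i r_i^k(t)$ is constant in $t$, and so is $\sum_i x_i(t)$. Thus
\[
x_i(t)-\frac1N\sum_j x_j(0)=\frac1N\sum_j\big(x_i(t)-x_j(t)\big)\longrightarrow0 .
\]

(b) Almost surely all the random coefficients lie in $(-1,1)$. Fix such a run, and fix $i$, $t$ and $C\subseteq\mathcal N_i$ with $|C|<p_i$. Let $K=\{c_{ij}(t):j\in C\}$ be the set of observed channels, and put
\[
g(\theta)=\prod_{k\in K}(1-\theta/k).
\]
Since $\deg g=|K|<p_i$, the polynomial $f_i+\varepsilon g$ is a possible choice of agent $i$, with initial state $x_i(0)+\varepsilon$, whenever $|\varepsilon|$ is small.

Let $\sigma$ be a cyclic shift of the nonempty set $S\setminus K$, listed in increasing order. We modify the run in two ways. We replace $f_i$ by $f_i+\varepsilon g$, and we relabel the winning proposals so that each channel $k\notin K$ is used wherever $\sigma(k)$ was used before. The channels in $K$ keep their handshakes and their initial buffers, and hence all their later buffers. So the view is unchanged.

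Let $w_k$ be the value of $r_i^k(t)$ that \eqref{eq:update} produces, with the original handshakes, from the initial values $1$ at agent $i$ and $0$ elsewhere. Each update is a nonnegative combination in which an agent's own buffer has weight at least $1-\alpha\Delta>0$. Hence $w_k>0$. By linearity, $x_i(t)$ in the modified run is an affine function of $\varepsilon$ with slope
\[
\beta_\sigma=\sum_{k\in S\setminus K}\lambda_k\,g(k)\,w_{\sigma(k)} .
\]
As $\sigma$ ranges over all $|S\setminus K|$ cyclic shifts, including the identity, $\sigma(k)$ takes each value in $S\setminus K$ once. Therefore
\[
\sum_\sigma\beta_\sigma=\Big(\sum_{k\in S\setminus K}\lambda_kg(k)\Big)\Big(\sum_{\ell\in S\setminus K}w_\ell\Big)>0,
\]
because the first factor is $g(0)=1$ by \eqref{eq:lagrange}. So some $\beta_\sigma$ is nonzero, and for this shift $x_i(t)$ fills an interval as $\varepsilon$ varies.
\end{proof}

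Note that the modified runs preserve much more than the view. The conclusion of (b) still holds if the adversary is given every $f_j$ with $j\ne i$, together with all past and future traffic on the channels in $K$ throughout the network.

\subsection{Probability of exact reconstruction}

Definition~\ref{def:sec} concerns which values of the state are possible. The same proof also bounds the chance of guessing the state exactly.

\begin{corollary}
In the setting of Proposition~\ref{prop:main}, let $x_i(0)$ be random with a density, independent of the other initial states and of all random choices. Fix $t$ and $C\subseteq\mathcal N_i$ with $|C|<p_i$. Then any measurable function of the view of $C$ in round $t$ differs from $x_i(t)$ with probability at least $1/\bar p$. If $p_i=\bar p$, it differs with probability one.
\end{corollary}

\begin{proof}
Condition on everything except $f_i$, and suppose that $\beta_{\rm id}\ne0$. Along a line $f_i+\varepsilon g$ the view is constant and $x_i(t)$ is strictly monotone, so the guess is correct at no more than one point. The coefficient vector of $f_i$ has a density, so by Fubini's theorem the guess is almost surely wrong.

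Given $K$, relabeling preserves the distribution of the handshakes, so all the $\beta_\sigma$ have the same distribution. One of them is always nonzero, whence $\mathbb P(\beta_{\rm id}\ne0\mid K)\ge1/|S\setminus K|\ge1/\bar p$. If $p_i=\bar p$, we first enlarge $K$ to $\bar p-1$ channels. The identity is then the only shift, and $\beta_{\rm id}>0$.
\end{proof}

\section{Examples}

Two examples, each with two agents joined by an edge, explain the form of the proof and of the definition.

\begin{example}[The relabeling is needed]\label{ex:shift}
Take $p=(2,3)$, $S=\{1,2,3\}$ and $\alpha=1/3$, so that $(\lambda_1,\lambda_2,\lambda_3)=(3,-3,1)$. Suppose that round $0$ uses channel $2$ and round $1$ uses channel $1$. For $i=1$, $t=1$ and $C=\{2\}$, we have $g(\theta)=1-\theta$, $w_2=2/3$ and $w_3=1$. Then $\beta_{\rm id}=3\cdot\frac23-2\cdot1=0$. Thus Shamir's perturbation alone changes $x_1(0)$ but leaves $x_1(1)$ fixed.
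\end{example}

\begin{example}[Stronger readings of security are false]\label{ex:memory}
Take $p=(2,2)$, $S=\{1,2\}$ and $\alpha=1/4$. With probability $1/4$, round $0$ uses channel $1$ and round $1$ uses channel $2$. Agent $2$ then receives $f_1(1)$ and $f_1(2)$. If it keeps both, it knows $f_1$, and hence $x_1(0)$ and $x_1(1)$. This happens before consensus, since
\[
x_1(1)-x_2(1)=a_1^{(2)}-a_1^{(1)}\ne0\qquad\text{almost surely.}
\]
The first message can also be recovered from $f_2$ and the buffer $r_2^1(1)=\frac34f_2(1)+\frac14f_1(1)$. So neither earlier messages nor the colluders' buffers on the other channels can be added to the view. For a general impossibility result when all neighbors of an agent collude, see \cite{YCCC24}.

Finally, the share $f_1(1)$ always lies within distance $1$ of $x_1(0)$. With bounded real coefficients, the distribution of even one share depends on the secret.
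\end{example}

\section{Conclusion}

For connected graphs and $0<\alpha<1/\Delta$, almost sure convergence of the algorithm of \cite{ZOD20} follows from a telescoping sum of squares, and its per-round security follows from a sum over cyclic shifts. Protection against neighbors who combine several rounds would require a different algorithm or further assumptions.

\begin{thebibliography}{10}

\bibitem{ZOD20}
S.~Zhang, T.~Ohlson Timoudas, and M.~A. Dahleh, ``Consensus with preserved privacy against neighbor collusion,'' arXiv:2011.09646, 2020.

\bibitem{Sha79}
A.~Shamir, ``How to share a secret,'' \emph{Communications of the ACM}, vol.~22, no.~11, pp.~612--613, 1979.

\bibitem{BGPS06}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Transactions on Information Theory}, vol.~52, no.~6, pp.~2508--2530, 2006.

\bibitem{KM07}
S.~Kar and J.~M.~F. Moura, ``Sensor networks with random links: Topology design for distributed consensus,'' arXiv:0704.0954, 2007.

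\bibitem{XBL06}
L.~Xiao, S.~Boyd, and S.~Lall, ``Distributed average consensus with time-varying Metropolis weights,'' manuscript, 2006.

\bibitem{TN10}
B.~Touri and A.~Nedi\'c, ``On ergodicity, infinite flow and consensus in random models,'' arXiv:1001.1890, 2010.

\bibitem{ZOD21}
S.~Zhang, T.~Ohlson Timoudas, and M.~Dahleh, ``Network consensus with privacy: A secret sharing method,'' arXiv:2103.03432, 2021.

\bibitem{NOOT07}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' arXiv:0711.4179, 2007.

\bibitem{Cha10}
B.~Chazelle, ``The total $s$-energy of a multiagent system,'' arXiv:1004.1447, 2010.

\bibitem{YCCC24}
F.~Ye, X.~Cao, M.-Y. Chow, and L.~Cai, ``Privacy-preserving average consensus: Fundamental analysis and a generic framework design,'' \emph{IEEE Transactions on Information Theory}, vol.~70, no.~4, 2024.

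\end{thebibliography}

\end{document}
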